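# Can scheduling the negative momentum accelerate proximal SVRG? A sharp transition on quadratics and a tight lower bound beyond them

Claude

*Autonomous unpublished manuscript*

**Abstract:** The MNMPSVRG method of Cui, He, Cao and Yang uses a constant step size and evaluates gradients at a convex combination of the iterate and the snapshot. Its authors also test a variant in which the weight of this combination changes during the epoch. We determine how much any such schedule can gain. On quadratics with condition number $\kappa$ and exact gradients, the least number of iterations that halves the error is $(\frac14+o(1))\sqrt\kappa\ln\kappa$. An explicit increasing schedule attains it, while shorter epochs allow no acceleration at all. On general smooth strongly convex functions the least number is $\Theta(\kappa)$, even if the weights adapt to all observed values and gradients. The same construction shows that no step size schedule for dual averaging has a last-iterate rate better than $1/(T\log T)$ on smooth convex functions.

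**Keywords:** negative momentum; variance reduction; dual averaging; Chebyshev acceleration; lower bounds

**Mathematics Subject Classification:** 65K05, 90C25, 90C60

## 1. Introduction

Many learning tasks lead to the regularized finite-sum problem

$$\min_{x\in\mathbb R^d} P(x)=f(x)+h(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1.1}$$

with smooth losses $f_i$ and a convex regularizer $h$. The stochastic variance reduced gradient (SVRG) method [2] and its proximal version [3] correct each sampled gradient with a full gradient computed at a snapshot $\tilde x$. Allen-Zhu [4] accelerated SVRG by pulling the query point toward the snapshot, a device called negative momentum. Zhou et al. [5] showed that the query point

$$y_t=\theta x_t+(1-\theta)\tilde x$$

suffices for acceleration if the snapshot is a suitable average, kept separate from the iterate.

Following He et al. [6], Cui et al. [1] use this query point in their mini-batch negative momentum proximal SVRG (MNMPSVRG), where the next snapshot is the last iterate. They prove an $O(1/T)$ stationarity bound for constant $\theta$. In [1, Section 5.4] they also test the FISTA-like weights $\theta_t=(t-2)/(t+1)$, without analysis. This suggests a question: *with the step size held constant, can any choice of the weights $\theta_t\in[0,1]$ accelerate the method?*

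For gradient descent, scheduling does accelerate. Young [7] obtained complexity $O(\sqrt\kappa)$ on quadratics with Chebyshev steps. Altschuler and Parrilo [8] obtained $O(\kappa^{0.787})$ on strongly convex functions and the rate $O(T^{-1.271})$ on convex functions. Recent lower bounds show that predetermined schedules cannot reach the rate $T^{-2}$, for gradient descent [9–11] or for the heavy-ball method [12].

These results do not cover negative momentum. Changing $\theta_t$ rescales all gradients collected since the snapshot, as in Nesterov's dual averaging [13]. To our knowledge, the only bounds available for our question were the general lower bound $\Omega(\sqrt\kappa)$ [14] and the upper bound $O(\kappa)$ given by $\theta_t=1$. We close this gap, as shown in Table 1.

**Table 1.** Iterations needed to halve the distance to the minimizer.

| Method | Quadratics | Smooth strongly convex functions |
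|---|---|---|
| Gradient descent with scheduled steps [7, 8] | $\Theta(\sqrt\kappa)$ | $O(\kappa^{0.787})$ |
| Scheduled negative momentum, earlier bounds | $\Omega(\sqrt\kappa)$, $O(\kappa)$ | $\Omega(\sqrt\kappa)$, $O(\kappa)$ |
| Scheduled negative momentum, this paper | $(\frac14+o(1))\sqrt\kappa\ln\kappa$ | $\Theta(\kappa)$ |

Our contributions are the following.

(1). We construct increasing weights for which one epoch of length at most $(\frac14+\varepsilon)\sqrt\kappa\ln\kappa$ reduces the error by a factor $o(1)$ on every quadratic (Theorem 4.1).

(2). We prove that the constant $\frac14$ is sharp. With epochs of length at most $(\frac14-\varepsilon)\sqrt\kappa\ln\kappa$, order $\kappa$ iterations are needed, even if the weights are chosen with full knowledge of the problem (Theorem 5.1).

(3). We prove that order $\kappa$ iterations are needed on general strongly convex functions, for every epoch length and every deterministic adaptive rule (Theorem 5.2). We extend the argument to dual averaging with arbitrary step sizes (Theorem 5.3).

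Section 2 collects definitions and classical tools. Section 3 describes the algorithm and the new schedule, which Section 4 analyzes. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Notations and preliminaries

The Euclidean norm is $\|\cdot\|$, and $a_+=\max\{a,0\}$. Constants in $O(\cdot)$ are absolute.

**Assumption 2.1.** *We have $h\equiv0$, the function $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and the gradient estimator in Algorithm 1 below is exact.*

The estimator is exact if the mini-batch size is $b=n$. It is also exact for every $b$ if each $f_i-f$ is affine. Our lower bounds take $f_i=f$, so they apply to problem (1.1) with any mini-batch size.

After rescaling, $L=1$ and $\mu=1/\kappa\le\frac12$. Let $\mathcal F_\kappa$ be the class of these functions in all dimensions, and let $\mathcal Q_\kappa$ be its subclass of quadratics. The minimizer is $x^*$. We allow $\mu=0$ only in Lemma 5.2 and Theorem 5.3.

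**Definition 2.1.** *A rule chooses $\theta_t$ deterministically from the parameters of the method and the data $(f(y_k),\nabla f(y_k))_{k<t}$. Predetermined schedules are a special case.*

**Definition 2.2.** *The halving time $T^*(\mathcal C)$ of a class $\mathcal C$ is the least $T$ for which some step size, some epoch length dividing $T$ and some rule with values in $[0,1]$ give $\|x_T-x^*\|\le\frac12\|x_0-x^*\|$ for all $f\in\mathcal C$ and all $x_0$.*

We use four classical facts.

**(F1)** The $q$-Chu–Vandermonde sum [15, (II.6)]. With $(a;Q)_j=\prod_{l=0}^{j-1}(1-aQ^l)$, and provided no denominator vanishes,

$$\sum_{j=0}^{M}\frac{(Q^{-M};Q)_j(B;Q)_j}{(Q;Q)_j(C;Q)_j}Q^j=\frac{(C/B;Q)_M}{(C;Q)_M}B^M .$$

**(F2)** Markov's inequality [16]. If $\deg p\le N$, then $\max|p'|\le\frac{2N^2}{1-\mu}\max|p|$ on $[\mu,1]$.

**(F3)** The Bernstein–Walsh inequality in integral form [17]. Let $\zeta>0$, and let $\varpi_\zeta$ be the harmonic measure of the complement of $[\mu,1]$ seen from $-\zeta$. It is a probability measure on $[\mu,1]$, and for $\deg p\le T$,

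$$\ln|p(-\zeta)|\le\int\ln|p|\,d\varpi_\zeta+2T\sqrt{\frac{\mu+\zeta}{1-\mu}} .$$

**(F4)** Gaussian quadrature. For every probability measure $\nu$ on a compact interval $I$ and every $T$, there are a diagonal matrix $H$ with spectrum in $I$ and a unit vector $x_0$ such that $\|p(H)x_0\|^2=\int p^2\,d\nu$ whenever $\deg p\le T$.

## 3. The description of the scheduled algorithm

Algorithm 1 is the iteration of [1] with a variable weight and a single iteration counter. Its output is the last snapshot.

---

**Algorithm 1** MNMPSVRG with scheduled negative momentum.

**Input:** step size $\eta>0$, epoch length $m$, mini-batch size $b$, horizon $T=Sm$, initial point $x_0$.

For $t=0,\dots,T-1$:

1. If $m$ divides $t$, set $\tilde x=x_t$ and compute $\nabla f(\tilde x)$.
2. Choose $\theta_t\in[0,1]$ and set $y_t=\theta_tx_t+(1-\theta_t)\tilde x$.
3. Draw a mini-batch $I_t$ and set $v_t=\frac1b\sum_{i\in I_t}(\nabla f_i(y_t)-\nabla f_i(\tilde x))+\nabla f(\tilde x)$.
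4. Set $x_{t+1}=\operatorname{prox}_{\eta h}(x_t-\eta v_t)$.

**Output:** $x_T$.

---

When $m$ divides $t$ we have $y_t=x_t$ for any weight. We therefore put $\theta_t=1$ at these times, including $t=T$. Write $\gamma_t=\eta\theta_t$. Under Assumption 2.1 the first epoch reads

$$y_t=x_0-\gamma_t\sum_{k<t}\nabla f(y_k),\qquad 0\le t\le m.\tag{3.1}$$

This is dual averaging with step sizes $\gamma_t$.

**Lemma 3.1.** *If $f$ is quadratic with Hessian $H$, then $x_m-x^*=R(H)(x_0-x^*)$, where*

$$R(\lambda)=1-\eta\lambda q(\lambda),\qquad q(\lambda)=\sum_{k=0}^{m-1}\ \prod_{t=m-k}^{m-1}(1-\gamma_t\lambda).\tag{3.2}$$

*Proof.* It suffices to take $f(x)=\lambda x^2/2$ and $x_0=1$. By (3.1), the sums $s_t=\sum_{k<t}\lambda y_k$ satisfy $s_0=0$ and $s_{t+1}=\lambda+(1-\gamma_t\lambda)s_t$. Hence $s_m=\lambda q(\lambda)$, and $x_m=1-\eta s_m$. □

We now define the accelerating schedule. Fix $\varepsilon\in(0,\frac14)$ and put

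$$N=\left\lceil(\tfrac14+\varepsilon)\sqrt\kappa\ln\kappa\right\rceil,\qquad\Lambda=\frac N{\sqrt\kappa},\qquad r=\lceil\Lambda^{3/4}\rceil,\qquad\phi=\frac\pi{2N}.$$

The Chebyshev nodes of $[\mu,1]$, in increasing order, are

$$\omega_j=\mu+(1-\mu)u_j,\qquad u_j=\sin^2\big((j-\tfrac12)\phi\big),\qquad1\le j\le N.$$

We take

$$m=N+1-r,\qquad\eta=\frac1{\omega_r},\qquad\theta_t=\frac{\omega_r}{\omega_{N+1-t}}\quad(1\le t\le m),\tag{3.3}$$

and repeat these weights in every epoch. They increase from about $1/\kappa$ to $1$.

The $\gamma_t$ are Young's steps in increasing order, with the largest few omitted. In this order the products in (3.2) can be exponentially large (see [18] on the ordering of Chebyshev steps). We shall show that they cancel in the sum. The effect resembles the delayed loss of stability in slowly varying maps [19].

## 4. Convergence analysis

Throughout this section $\kappa$ is large in terms of $\varepsilon$. Define

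$$a_j=1-\frac\lambda{\omega_j},\qquad q_j(\lambda)=\sum_{k=j}^N\ \prod_{l=j+1}^ka_l\quad(0\le j\le N).$$

For the schedule (3.3), the polynomial $q$ in (3.2) is $q_r$. We first evaluate $q_0$ at the nodes. Write $[k]=\sin k\phi$, $[k]!=[1]\cdots[k]$ and $\delta=\mu/(1-\mu)$.

**Lemma 4.1.** *For $1\le z\le N$,*

$$q_0(\omega_z)=1+\sum_{k=1}^{z-1}(-1)^{z-k}\,\frac{[2k-1]\,\big[(z-k)(z+k-1)\big]}{u_k+\delta}.\tag{4.1}$$

*In particular, $|q_0(\omega_z)|\le4z^3$.*

*Proof.* We have

$$q_0(\omega_z)=\sum_{j=0}^{z-1}\prod_{l=1}^j\frac{u_l-u_z}{u_l+\delta}.$$

As a function of $\delta$, this tends to $1$ at infinity and has at most simple poles, located at $-u_1,\dots,-u_{z-1}$. The residue at $-u_k$ is $E\sum_{j=k}^{z-1}\beta_j$, where

$$E=\frac{\prod_{l\le k}(u_l-u_z)}{\prod_{l<k}(u_l-u_k)},\qquad\beta_j=\prod_{l=k+1}^j\frac{u_l-u_z}{u_l-u_k}.$$

The identity $u_l-u_k=[l-k][l+k-1]$ gives

$$E=-\frac{[z+k-1]!}{[z-k-1]!\,[2k-2]!}.\tag{4.2}$$

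Sum the relation $(u_{j+1}-u_k)\beta_{j+1}=(u_{j+1}-u_z)\beta_j$ over $k\le j<z$, using $\beta_z=0$. With $Q=e^{2\mathrm i\phi}$, the result is

$$[z-k][z+k-1]\sum_j\beta_j=\sum_j(u_{j+1}-u_j)\beta_j=[1]\operatorname{Im}\sum_j\beta_jQ^j.\tag{4.3}$$

Put $M=z-k-1$. Since $1-Q^l=-2\mathrm ie^{\mathrm il\phi}[l]$, we have

$$\beta_{k+j}=\frac{(Q^{-M};Q)_j(Q^{z+k};Q)_j}{(Q;Q)_j(Q^{2k};Q)_j},\qquad0\le j\le M.$$

No denominator vanishes, because $Q$ has order $2N$ and $z+k-2<2N$. By (F1),

$$\sum_j\beta_jQ^j=Q^{k+(z+k)M}\frac{(Q^{k-z};Q)_M}{(Q^{2k};Q)_M}=(-1)^Me^{\mathrm i(z-k)(z+k-1)\phi}\,\frac{[z-k]!\,[2k-1]!}{[1]\,[z+k-2]!}.$$

Substituting this into (4.3) and multiplying by (4.2) gives the residues in (4.1).

Finally, the $k$-th term of (4.1) has modulus at most $2\cot((k-\frac12)\phi)\,z^2\phi\le4z^2$. □

**Lemma 4.2.** *Uniformly for $\lambda\in[\mu,1]$, we have $|q_0(\lambda)|=O\big((N^2\lambda)^3\big)$.*

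*Proof.* Let $\Psi=a_1\cdots a_N$, the Chebyshev polynomial of $[\mu,1]$ normalized by $\Psi(0)=1$. Let $\ell_z$ be the Lagrange basis polynomials of its zeros. On $[\mu,1]$ we have the standard bounds [16]

$$|\Psi|\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^N\le2e^{-2\Lambda},\qquad|\ell_z|\le2.\tag{4.4}$$

Moreover,

$$\omega_j\ge u_j\ge(j-\tfrac12)^2/N^2,\tag{4.5}$$

so $\sum_j1/\omega_j\le5N^2$.

The partial fraction expansion of $q_0/(\lambda^3\Psi)$ yields

$$q_0(\lambda)=\Psi(\lambda)(\alpha_0+\alpha_1\lambda+\alpha_2\lambda^2)+\sum_{z=1}^Nq_0(\omega_z)\Big(\frac\lambda{\omega_z}\Big)^3\ell_z(\lambda).$$

Here the $\alpha_i$ are the Taylor coefficients at $0$ of $q_0/\Psi=\sum_{k=0}^N\prod_{j>k}a_j^{-1}$. Thus $0\le\alpha_i\le(N+1)(5N^2)^i$.

The choice of $N$ and (4.4) give $(N+1)|\Psi|\le1$. Since $N^2\lambda\ge1$, the first term is $O((N^2\lambda)^2)$. By Lemma 4.1 and (4.5), the sum has modulus at most $512(N^2\lambda)^3\sum_zz^{-3}$. □

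**Theorem 4.1.** *Let $\varepsilon\in(0,\frac14)$, and let $\kappa$ be large in terms of $\varepsilon$. The schedule (3.3) has $m\le(\frac14+\varepsilon)\sqrt\kappa\ln\kappa$. Under Assumption 2.1, for every $f\in\mathcal Q_\kappa$ and $S\ge1$,*

$$\|x_{Sm}-x^*\|\le\Big(\frac C{\sqrt{\ln\kappa}}\Big)^S\|x_0-x^*\|,$$

*where $C$ is an absolute constant.*

*Proof.* Put $\rho=r^2/\Lambda^2$ and $K=\lceil\Lambda^2\rceil$. Then $\rho=O((\ln\kappa)^{-1/2})$, $\rho r\ge\Lambda^{1/4}$ and $3r\le K\le N$. Uniformly for $j\le K$,

$$\frac{\omega_j}\mu=1+(1+o(1))\frac{\pi^2(j-\frac12)^2}{4\Lambda^2}.$$

Consequently,

$$\omega_r\ge(1+\rho)\omega_{\lfloor r/2\rfloor},\quad\omega_{2r}\ge(1+\rho)\omega_r,\quad\omega_{3r}-\mu=O(\rho\mu),\quad\omega_K=O(\Lambda^2\mu).\tag{4.6}$$

In particular, $2\omega_{3r}\le3\mu$.

Fix $\lambda\in[\mu,1]$, and set $\omega_0=\mu$ and $e_j=\omega_j-\lambda q_j(\lambda)$. From $q_{j-1}=1+a_jq_j$ we get

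$$e_{j-1}=a_je_j-(\omega_j-\omega_{j-1}).\tag{4.7}$$

Since $R(\lambda)=e_r/\omega_r$, it suffices to prove $|e_r|=O(\rho\mu)$. We solve (4.7) in whichever direction is stable.

*Case 1: $\lambda\ge2\omega_r$.* For $j\le r$ we have $|a_j|\ge\lambda/(2\omega_j)\ge1$. Solving (4.7) upward from $e_0$ gives

$$|e_r|\le\omega_r-\mu+\frac{|e_0|}{|a_1\cdots a_r|}.$$

Lemma 4.2 gives $|e_0|=O(\mu\Lambda^6(\lambda/\mu)^4)$. By (4.6),

$$|a_1\cdots a_r|\ge\Big(\frac{(1+\rho)\lambda}{2\omega_r}\Big)^{\lfloor r/2\rfloor}\ge e^{\rho r/3}\Big(\frac\lambda{3\mu}\Big)^4.$$

Because $\Lambda^6e^{-\rho r/3}=o(\rho)$, we obtain $|e_r|=O(\rho\mu)$.

*Case 2: $\lambda<2\omega_r$.* Now $|a_j|\le1$ for $j>r$, so $\Pi_k=|a_{r+1}\cdots a_k|$ is nonincreasing in $k$. Solving (4.7) downward from $e_K$ gives

$$|e_r|\le(\omega_{3r}-\mu)+\omega_K\Pi_{3r}+|e_K|\Pi_K.\tag{4.8}$$

The first term is $O(\rho\mu)$. For $2r<j\le3r$, (4.6) gives $\frac23\le\lambda/\omega_j\le2-\rho$. Hence $\Pi_{3r}\le e^{-\rho r}$, and the second term is $o(\rho\mu)$.

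For $j>K$, (4.5) and $\lambda\le3\mu$ give $\frac12\le a_j\le1$ and $\sum_{j>K}\lambda/\omega_j\le3\Lambda^2/K\le3$. Therefore

$$0\le q_K\le N,\qquad|e_K|=O(\mu N),\qquad\Pi_K\le e^6\Pi_N.$$

Let $j\le r$, and consider a polynomial of degree at most $N$ that vanishes at $\omega_j$. By (F2), dividing it by $a_j$ multiplies its maximum modulus on $[\mu,1]$ by at most $2N^2\omega_j/(1-\mu)\le4\Lambda^2$. Applying this $r$ times to $\Psi$ gives

$$\Pi_N\le2(4\Lambda^2)^re^{-2\Lambda}=\kappa^{-1/2-2\varepsilon+o(1)}.$$

The third term of (4.8) is thus $O(\mu\kappa^{-\varepsilon})$, which is $o(\rho\mu)$. □

Theorem 4.1 concerns exact gradients and exact arithmetic. Each of the last steps multiplies a perturbation in the top eigendirection by about $\kappa$, so we do not propose (3.3) as a practical solver.

## 5. Lower bounds

On a quadratic, $x_T-x^*=p(H)(x_0-x^*)$, where $p=R_1\cdots R_S$ and $R_s$ is the polynomial (3.2) of epoch $s$. Note that $\deg p\le T$.

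Small step sizes are slow. If $\eta m\mu\le\frac12$, then $0\le q(\mu)\le m$ in every epoch, and so

$$p(\mu)\ge(1-\eta m\mu)^S\ge e^{-2\eta T/\kappa}.\tag{5.1}$$

It remains to rule out large step sizes.

### 5.1. Quadratics with short epochs

For $\zeta>0$, let $G(\zeta)=q(-\zeta)/m$, and write $G_s$ for this function in epoch $s$. By (3.2),

$$G(\zeta)\ge1,\qquad R(-\zeta)=1+\eta m\zeta G(\zeta),\qquad|q(\lambda)|\le mG(\zeta)\ \text{ for complex }|\lambda|\le\zeta.$$

The next lemma shows that an epoch overshoots on eigenvalues of order $\zeta$ when $\eta m\zeta$ is large and $G(3\zeta)$ is not.

**Lemma 5.1.** *There is an absolute constant $C_0$ with the following property. For each $\zeta>0$ there is a probability measure $\nu_\zeta$ on $[\zeta,2\zeta]$ such that every polynomial (3.2) satisfies*

$$\int\ln|R|\,d\nu_\zeta\ge\ln(\eta m\zeta)-C_0\big(1+\ln G(3\zeta)\big).$$

*Proof.* Put $A=\eta m\zeta$ and $F(z)=R(\zeta z)/((1+3A)G(3\zeta))$. Then $|F|\le1$ on $|z|\le3$, and $F(-1)\ge1/(3G(3\zeta))$.

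Let $\varpi$ be the harmonic measure of the slit disc $\{|z|<3\}\setminus[1,2]$ seen from $-1$. Since $\ln|F|$ is subharmonic and nonpositive,

$$-\ln(3G(3\zeta))\le\ln F(-1)\le\int_{[1,2]}\ln|F|\,d\varpi .$$

Let $\nu_\zeta$ be the restriction of $\varpi$ to $[1,2]$, normalized and dilated by $\zeta$. As $|R(\zeta z)|\ge A|F(z)|$, the claim holds with $C_0=\ln3/\varpi([1,2])$. □

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $\varepsilon\in(0,\frac14)$, let $\kappa$ be large in terms of $\varepsilon$, and let $m\le(\frac14-\varepsilon)\sqrt\kappa\ln\kappa$. For every $\eta>0$ and $T=Sm$ there are $f\in\mathcal Q_\kappa$ and $x_0\ne x^*$ such that, simultaneously for all weights $\theta_t\in[0,1]$,*

$$\|x_T-x^*\|\ge\frac1{\sqrt3}\,e^{-CT/\kappa}\|x_0-x^*\|.$$

*Proof.* Put $C_1=e^{2C_0}$. If $\eta\le900C_1^2$, then (5.1) proves the claim. Assume that $\eta>900C_1^2$, and set

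$$\zeta=\max\Big\{\mu,\frac{C_1}{\eta m}\Big\}\le\frac12,\qquad A=\eta m\zeta\ge C_1.$$

The three measures $\varpi_{1/m^2}$, $\varpi_{1/\eta}$ and $\nu_\zeta$ are supported in $[\mu,1]$ and do not depend on the weights. We claim that, for any weights, $\ln|p|$ has a nonnegative integral against at least one of them. By Jensen's inequality, $p^2$ then has integral at least $\frac13$ against their average, and (F4) supplies the required quadratic.

Suppose that the first two integrals are negative. Since $R_s(-1/m^2)\ge\eta/m$, (F3) gives

$$\eta\le20m\exp\Big(\frac{2m}{\sqrt{\kappa-1}}\Big)\le m\kappa^{1/2-\varepsilon}.\tag{5.2}$$

If $m<5C_1$, the first inequality would give $\eta\le40m<900C_1^2$. Hence $m\ge5C_1$. The second inequality gives $\eta\mu=o(1)$. Together these show that $\alpha:=5\eta\zeta\le1$.

For $\theta\in[0,1]$ we have $1+3\eta\zeta\theta\le(1+\theta)^\alpha$, because $\ln(1+\theta)\ge3\theta/5$. The function $G_s$ is an average of products, so the concavity of $x^\alpha$ gives

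$$G_s(3\zeta)\le G_s(1/\eta)^\alpha\le R_s(-1/\eta)^\alpha.$$

Applying (F3) at $-1/\eta$, we get

$$\frac1S\sum_s\ln G_s(3\zeta)\le3\alpha m\big(\sqrt\mu+\eta^{-1/2}\big)=15A\big(\sqrt\mu+\eta^{-1/2}\big).$$

The right side is at most $1$. If $A=C_1$, this follows from $\eta>900C_1^2$ and the size of $\kappa$. If $A=\eta m\mu$, it follows from (5.2), which gives

$$A\sqrt\mu\le\kappa^{-\varepsilon}\ln^2\kappa,\qquad A^2/\eta\le\kappa^{-\varepsilon}\ln^3\kappa.$$

Lemma 5.1 now yields $\int\ln|p|\,d\nu_\zeta\ge S(\ln A-2C_0)\ge0$, which proves the claim. □

### 5.2. General strongly convex functions

We build the hard function while the algorithm runs. A *chain* is a function of a block of coordinates $x^{(0)},\dots,x^{(T+1)}$ of the form

$$\frac\mu2\|x\|^2+\frac1{16}\sum_j\big(x^{(j)}-x^{(j+1)}-\sigma_j\big)_+^2,\qquad\sigma_j\ge0.$$

We call the squared terms *hinges*. A chain is $\mu$-strongly convex, its gradient is $(\mu+\frac12)$-Lipschitz, and it attains its minimum $0$ at the origin.

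This is a one-sided version of the classical tridiagonal example [14]. Building a hard function around selected long steps is also central to [9–11]. Here we select the steps online, which lets us treat adaptive rules.

Fix $w>0$ and levels $0\le\tau<\tau'$, and put $\Delta=\tau'-\tau$. The block starts at $(w,0,\dots,0)$. Hinge $0$ is created at time $t_0=0$ with $\sigma_0=0$.

Suppose that hinge $j$ was created at time $t_j$. For $t>t_j$, put $\pi_t=\prod_{t_j<k<t}(1-\mu\gamma_k)$, and call $t$ a *candidate* if $\gamma_t\ge\tau$. The $l$-th candidate after $t_j$ is *accepted* if

$$\gamma_t\pi_t\ge\tau'-2^{-l}\Delta.\tag{5.3}$$

The first accepted candidate is $t_{j+1}$. Before answering its query, we create hinge $j+1$ with

$$\sigma_{j+1}=\max_{k<t_{j+1}}y_k^{(j+1)}\ge0.$$

The new hinge and its gradient vanish at all earlier queries, because the coordinate $j+2$ has been zero so far. The finished function is therefore consistent with every answer given, and the rule produces the same run on it. The same holds for a sum of such constructions and a fixed quadratic on orthogonal blocks.

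For a finished run, let $\mathcal N(\tau)$ be the number of $t\in\{1,\dots,T\}$ with $\gamma_t\ge\tau$.

**Lemma 5.2.** *Allow any weights $\theta_t\ge0$. Suppose that $\Delta\ge8$, that $\tau'\le\tau''\le\eta$, and that*

$$\mu\sum_{t:\ \gamma_t<\tau''}\gamma_t\le1-\frac{\tau'}{\tau''}.\tag{5.4}$$

*Put $W=w(\Delta/8)^{\mathcal N(\tau'')}2^{-\mathcal N(\tau)}$. Then $\|x_T\|\ge W$, and the chain has value at least $W^2/16$ at $x_T$.*

*Proof.* As long as all times skipped after $t_j$ have $\gamma_t<\tau''$, (5.4) gives $\tau'/\tau''\le\pi_t\le1$. The next time with $\gamma_t\ge\tau''$ then satisfies (5.3). By induction, every time with $\gamma_t\ge\tau''$ is accepted. This includes all positive multiples of $m$, and in particular $T$.

Let $w_j$ be the argument of hinge $j$ at $y_{t_j}$, so that $w_0=w$. Assume inductively that $w_j>0$, and consider the coordinate $j+1$. It is zero up to time $t_j$ and equals $\eta w_j/8$ at time $t_j+1$. No snapshot is taken strictly between $t_j$ and $t_{j+1}$, so

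$$y_t^{(j+1)}=\theta_tx_t^{(j+1)}\qquad(t_j<t\le t_{j+1}).$$

Hinge $j$ can only increase this coordinate. Hence $x_{t+1}^{(j+1)}\ge(1-\mu\gamma_t)x_t^{(j+1)}$ for $t_j<t<t_{j+1}$. It follows that

$$y_t^{(j+1)}=\gamma_t\pi_t\xi_t,\qquad\text{where }\xi_t=\frac{x_t^{(j+1)}}{\eta\pi_t}\text{ is nondecreasing and at least }\frac{w_j}8.$$

Let $t_{j+1}$ be the $l_j$-th candidate after $t_j$. Every skipped time has $\gamma_t\pi_t\le\tau'-2^{1-l_j}\Delta$, and this bound is nonnegative. Comparing with (5.3), we obtain

$$w_{j+1}=y_{t_{j+1}}^{(j+1)}-\sigma_{j+1}\ge\frac{w_j}8\,2^{-l_j}\Delta.$$

At least $\mathcal N(\tau'')$ times are accepted, and $\sum_jl_j=\mathcal N(\tau)$. The last hinge thus has argument at least $W$ at $y_T=x_T$. This argument is one coordinate of $x_T$ minus a nonnegative offset, which gives both claims. □

**Theorem 5.2.** *There is an absolute constant $c>0$ with the following property. Let $T=Sm\le c\kappa$. For every $\eta>0$ and every rule with values in $[0,1]$, there are $f\in\mathcal F_\kappa$ and $x_0$ such that*

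$$\|x_T-x^*\|>\tfrac12\|x_0-x^*\|.$$

*Proof.* Put $\tau_i=2^{12}4^i$, $B=9\tau_0$ and $C_2=2\exp(C_0(1+2B))$, and take $c=\min\{1/(2B),1/(4C_2)\}$. If $\eta\le C_2$, then (5.1) gives $p(\mu)\ge e^{-1/2}>\frac12$.

Assume that $\eta>C_2$. We take $f$ to be the sum of the following functions on orthogonal blocks.

- For each $i\ge0$ with $\tau_{i+1}\le\eta$, we use a chain with $w=2^{-i-1}$ and $(\tau,\tau')=(\tau_i,2\tau_i)$.
- For $\zeta=1/(2m)\ge\mu$, we use the quadratic that (F4) assigns to $\nu_\zeta$, with its initial vector scaled to length $\sqrt{2/3}$.

Then $f\in\mathcal F_\kappa$, $x^*=0$ and $\|x_0\|\le1$. We may assume that $\|x_T\|<1$.

We show by induction that $\mathcal N(\tau_i)\le8^{-i}T$ for all $i$. This is trivial for $i=0$. If it holds up to $i$, then

$$\sum_{1\le t\le T:\ \gamma_t<\tau_{i+1}}\gamma_t\le\tau_0T+\sum_{l\le i}\tau_{l+1}8^{-l}T\le BT\le\frac\kappa2.\tag{5.5}$$

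If $\tau_{i+1}>\eta$, then $\mathcal N(\tau_{i+1})=0$, because $\theta_t\le1$. Otherwise $\mathcal N(\tau_{i+1})\ge1$, and by (5.5) Lemma 5.2 applies to chain $i$ with $\tau''=\tau_{i+1}$. It gives

$$1>\|x_T\|\ge2^{-i-1}\,2^{(9+2i)\mathcal N(\tau_{i+1})-\mathcal N(\tau_i)}\ge2^{8\mathcal N(\tau_{i+1})-\mathcal N(\tau_i)}.$$

Thus $\mathcal N(\tau_{i+1})\le\mathcal N(\tau_i)/8$, which completes the induction.

Taking $i$ large in (5.5) gives $\sum_{t=1}^T\gamma_t\le BT$. By (3.2),

$$\frac1S\sum_s\ln G_s(3\zeta)\le\frac{3\zeta}S\sum_{t=1}^T\gamma_t\le2B.$$

Lemma 5.1 then yields

$$\int\ln|p|\,d\nu_\zeta\ge S\big(\ln(\eta/2)-C_0(1+2B)\big)\ge0.$$

By Jensen's inequality, the quadratic block of $x_T$ has length at least $\sqrt{2/3}>\frac12$. □

**Corollary 5.1.** *As $\kappa\to\infty$,*

$$T^*(\mathcal Q_\kappa)=\big(\tfrac14+o(1)\big)\sqrt\kappa\ln\kappa,\qquad T^*(\mathcal F_\kappa)=\Theta(\kappa).$$

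*On $L$-smooth convex functions with $\|x_0-x^*\|\le D$, the best worst-case value of $f(x_T)-f(x^*)$ over all parameters and rules is $\Theta(LD^2/T)$.*

*Proof.* The first formula follows from Theorems 4.1 and 5.1, since $m\le T$. The other two upper bounds hold for $\theta_t=1$ and $\eta=1/L$, which is gradient descent. Theorem 5.2 gives $T^*(\mathcal F_\kappa)>c\kappa$. Applied with $\kappa=T/c$, it also gives $f(x_T)-f(x^*)\ge cLD^2/(8T)$. □

### 5.3. Dual averaging with arbitrary step sizes

We finally drop the restriction $\theta_t\le1$.

**Theorem 5.3.** *Let $T=Sm\ge2$. For every $\eta>0$ and every rule with values in $[0,\infty)$, there are a convex $L$-smooth function $f$, a minimizer $x^*$ and a point $x_0\ne x^*$ such that*

$$f(x_T)-f(x^*)\ge\frac{L\|x_0-x^*\|^2}{130\,T\lceil\log_2T\rceil}.$$

*In particular, this bound holds for the iterate $y_T$ of dual averaging (3.1) with any predetermined positive step sizes $\gamma_1,\dots,\gamma_T$.*

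*Proof.* Let $L=1$ and $J=\lceil\log_2T\rceil$. In both cases below, $x^*=0$, $f(x^*)=0$ and $\|x_0\|=1$.

If $\eta\ge32J$, use $J$ chains with $\mu=0$, $w=J^{-1/2}$ and $(\tau,\tau')=(32i,32(i+1))$ for $0\le i<J$. Since $\mathcal N(0)=T\le2^J$ and $\mathcal N(32J)\ge1$, some $i$ satisfies $2\mathcal N(32(i+1))\ge\mathcal N(32i)$. For that chain, Lemma 5.2 with $\tau''=\tau'$ gives $W\ge w$. Hence $f(x_T)\ge1/(16J)$.

If $\eta<32J$, use a one-sided version of the Huber example of [20]. Put $g=1/(2\eta T+1)$, $f'(x)=\min\{x_+,g\}$ and $x_0=1$. Whatever the query points are, $x_T\ge1-\eta Tg\ge g$. Therefore

$$f(x_T)\ge g(1-\eta Tg)-\frac{g^2}2=\frac1{4\eta T+2}\ge\frac1{130\,TJ}.$$

For dual averaging, take $m=T$, $\eta=\gamma_T$ and $\theta_t=\gamma_t/\gamma_T$. □

Gradient descent and dual averaging coincide for a constant step size. Theorem 5.3 shows that the polynomial speed-up that scheduling gives the former [8] is impossible for the latter.

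## 6. Conclusions

Scheduling the negative momentum of MNMPSVRG accelerates it on quadratics with exact gradients, and the transition occurs at the epoch length $(\frac14+o(1))\sqrt\kappa\ln\kappa$. On general smooth convex problems, no deterministic rule for the weights improves the worst-case order of the snapshots over gradient descent. This covers the dynamic weights tested in [1]. Since the same inner update is accelerated in [5], scheduling the weights cannot replace the separate, averaged snapshot used there.

We have not optimized the absolute constants. We also leave open whether the logarithm in Theorem 5.3 can be removed, and whether any acceleration on quadratics survives mini-batch noise.
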